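# A short proof of the sharp total variation bounds for periodic expectations and integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract** Romeijnders, van der Vlerk and Klein Haneveld determined the worst-case expectation of a periodically monotone function over all densities whose total variation is at most a given number. From it they derived an error bound for the shifted LP-relaxation of totally unimodular integer recourse models. That bound assumes finite second-stage costs and a random right-hand side with finite mean and conditional densities of bounded variation. We deduce both results, with the original hypotheses and constants, from one elementary inequality with a free threshold. No density has to be flattened and no auxiliary optimization problem has to be solved. A two-step density attains the worst-case expectation. The same density shows that, for simple integer recourse, no convex approximation has a better worst-case error.

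**Keywords** Periodic functions · Total variation · Integer recourse · Convex approximations

**Mathematics Subject Classification** 90C15 · 90C10

## 1 Introduction

Let $\varphi:\mathbb R\to\mathbb R$ have period $p>0$ and be integrable over a period. Write $\nu:=p^{-1}\int_0^p\varphi(x)\,dx$ for its mean and put $\varphi_\nu:=\varphi-\nu$. Let $\omega$ be a random variable whose density $f$ belongs to the set $\mathcal F$ of probability densities with finite total variation $|\Delta|f$. For $B>0$, the extreme values of the expectation of $\varphi(\omega)$ are

$$
M(\varphi,B):=\sup_{f\in\mathcal F,\ |\Delta|f\le B}\mathbb E_f[\varphi(\omega)],
\qquad
N(\varphi,B):=\inf_{f\in\mathcal F,\ |\Delta|f\le B}\mathbb E_f[\varphi(\omega)].
$$

These quantities matter in stochastic integer programming because rounding errors are periodic. The main result of Romeijnders, van der Vlerk and Klein Haneveld [8] has three parts.

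- **(A)** For all such $\varphi$ and $f$, we have $|\mathbb E_f[\varphi(\omega)]-\nu|\le\frac14|\Delta|f\int_0^p|\varphi_\nu(x)|\,dx$ [8, Theorem 1].
- **(B)** If $\varphi$ is monotone on an open interval of length $p$, then $M$ and $N$ have closed forms [8, Proposition 2, Corollary 2].
- **(C)** Under the finiteness and bounded variation assumptions of Sect. 4, the shifted LP-relaxation of a totally unimodular (TU) integer recourse model has an explicit uniform error bound. For simple integer recourse, no convex approximation improves on it in the worst case [8, Theorems 6 and 7].

Short routes to (A) already exist. Refining work of Pinkham [5] on Benford's law, Dümbgen and Leuenberger [1, Theorem 1] show that the density of $\omega$ modulo one oscillates by at most $\frac12|\Delta|f$, and (A) follows quickly. One may also integrate by parts, as Kryeziu does in [3, Lemma 2.4, Appendix D.1]. Bounds using derivatives of $f$ appear in [1, 9]. We claim no gain for (A) on its own.

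Most of the work lies in (B) and (C), where the sharp bounds are not linear in $|\Delta|f$. The only proof of these parts in full generality that we know is the one in [8], which builds on the flattening technique of [7]. It writes the density modulo $p$ as a difference of monotone functions, flattens these in two different ways, and solves an optimization problem in three variables. To reach (C), it then introduces a monotone dual multiplier, using a second decomposition, a renormalization, and the concavity of $M(\varphi,\cdot)$.

We replace these steps by one inequality. For $f\in\mathcal F$, monotone $\lambda:\mathbb R\to[0,1]$, and any $c\ge0$,

$$
\mathbb E_f[\lambda(\omega)\varphi_\nu(\omega)]\le c+\frac{|\Delta|f}{2}\int_0^p(\varphi_\nu(x)-c)^+\,dx .
$$

Each upper bound in (A), (B) and (C) comes from a choice of $c$. In particular, (C) no longer depends on (B).

The ingredients are familiar. The oscillation argument is that of [1], into which we insert the factor $\lambda$. That such a factor does not increase total variation is shown in the proof of [8, Proposition 3]. The threshold is the device behind the bathtub principle [4, Theorem 1.14] and the minimization formula for conditional value-at-risk [6]. The passage to several dimensions follows [8]. Our contribution is the observation that the oscillation and the mass of the periodized function $\lambda f$ already determine the sharp bounds. Apart from basic integration theory, the only results used without proof are LP duality and the integrality of TU polyhedra.

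Section 2 proves the inequality and (A), Sect. 3 proves (B), and Sect. 4 proves (C). Section 5 compares the argument with the original one.

## 2 Packed densities with a monotone weight

We write $a^\pm:=\max\{\pm a,0\}$. The total variation $|\Delta|u$ of $u:\mathbb R\to\mathbb R$ is the supremum of $\sum_{j=1}^n|u(x_j)-u(x_{j+1})|$ over all finite sequences $x_1\le\dots\le x_{n+1}$.

Two elementary facts will be used. First, if $u\ge0$ is integrable, then half of its variation is downward:

$$
\tfrac12|\Delta|u=\sup_{x_1\le\dots\le x_{n+1}}\ \sum_{j=1}^n\big(u(x_j)-u(x_{j+1})\big)^+ .\tag{1}
$$

Indeed, along any sequence the total fall and the total rise differ by $u(x_1)-u(x_{n+1})$. By integrability, every sequence can be extended at both ends by points where $u$ is arbitrarily small, and this reduces neither total.

Second, if $f\ge0$, $\lambda:\mathbb R\to[0,1]$ is non-decreasing, and $x\le y$, then

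$$
\lambda(x)f(x)-\lambda(y)f(y)\le\lambda(x)\big(f(x)-f(y)\big)\le\big(f(x)-f(y)\big)^+ .\tag{2}
$$

For $\lambda\equiv1$, the function $g$ in the next lemma is the *packed density* of [8], extended periodically.

**Lemma 1** *Let $f\in\mathcal F$, let $p>0$, and let $\lambda:\mathbb R\to[0,1]$ be monotone. Then $g(x):=\sum_{k\in\mathbb Z}(\lambda f)(x+kp)$ satisfies*

$$
g(x)\le g(y)+\tfrac12|\Delta|f\qquad\text{for all }x,y\in\mathbb R .
$$

*Proof* Reflecting the line if necessary, assume that $\lambda$ is non-decreasing. Since $g$ is periodic, we may take $x\le y<x+p$. By (2),

$$
g(x)\le g(y)+\sum_{k\in\mathbb Z}\big(f(x+kp)-f(y+kp)\big)^+ .
$$

The intervals $[x+kp,y+kp]$ are disjoint, so the sum is at most $\frac12|\Delta|f$ by (1). □

**Theorem 1** *Let $\varphi$ have period $p$, be integrable over a period, and have mean $\nu$. Let $f\in\mathcal F$, and let $\lambda:\mathbb R\to[0,\lambda^*]$ be monotone, with $\lambda^*<\infty$. Then, for every $c\ge0$,*

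$$
\mathbb E_f[\lambda(\omega)\varphi_\nu(\omega)]\le\lambda^*\left(c+\frac{|\Delta|f}{2}\int_0^p(\varphi_\nu(x)-c)^+\,dx\right).\tag{3}
$$

*Proof* The case $\lambda^*=0$ is trivial, so by scaling let $\lambda^*=1$. The function $g\ge0$ of Lemma 1 has $\int_0^pg=\int_{\mathbb R}\lambda f\le1$. Hence $\inf g$ is finite, and $g_0:=g-\inf g$ satisfies

$$
0\le g_0\le\tfrac12|\Delta|f,\qquad\int_0^pg_0\le1 .
$$

In particular $g$ is bounded, so $\int_{\mathbb R}|\varphi_\nu|\lambda f=\int_0^p|\varphi_\nu|g<\infty$ and we may integrate period by period. Since $\varphi_\nu$ has mean zero,

$$
\begin{aligned}
\mathbb E_f[\lambda(\omega)\varphi_\nu(\omega)]
&=\int_0^p\varphi_\nu g=\int_0^p\varphi_\nu g_0\\
&=c\int_0^pg_0+\int_0^p(\varphi_\nu-c)g_0
\le c+\frac{|\Delta|f}{2}\int_0^p(\varphi_\nu-c)^+ .
\end{aligned}
$$

□

Part (A) is the case $c=0$.

**Corollary 1** *For $\varphi$ and $f$ as in Theorem 1,*

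$$
\big|\mathbb E_f[\varphi(\omega)]-\nu\big|\le\frac{|\Delta|f}{4}\int_0^p|\varphi_\nu(x)|\,dx .
$$

*Proof* Apply (3) to $\varphi$ and $-\varphi$ with $\lambda\equiv1$ and $c=0$, and use $\int_0^p\varphi_\nu^+=\int_0^p\varphi_\nu^-=\frac12\int_0^p|\varphi_\nu|$. □

The next example is the only one-dimensional estimate needed for the error bound in (C).

*Example 1* The sawtooth $\sigma(x):=x+\frac12-\lceil x\rceil$ has period 1 and mean zero, and equals $x-\frac12$ on $(0,1]$. Thus, for $z\in\mathbb R$ and $0\le c\le\frac12$,

$$
\int_0^1\big(\pm\sigma(x-z)-c\big)^+dx=\tfrac12\big(\tfrac12-c\big)^2 .
$$

Put $B=|\Delta|f>0$ and choose $c=(\frac12-\frac2B)^+$. The bracket in (3) then equals $c+\frac B4(\frac12-c)^2=\frac12h(B)$, where

$$
h(B):=\begin{cases}B/8,&0<B\le4,\\ 1-2/B,&B\ge4.\end{cases}\tag{4}
$$

Therefore, for all $f\in\mathcal F$, monotone $\lambda:\mathbb R\to[0,\lambda^*]$, and $z\in\mathbb R$,

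$$
\big|\mathbb E_f[\lambda(\omega)\sigma(\omega-z)]\big|\le\tfrac12\lambda^*h(|\Delta|f).\tag{5}
$$

## 3 Exact bounds for periodically monotone functions

To obtain equality in (3), we place a block of height $B/2$ where $\varphi$ is largest. The remaining mass is spread over whole periods, where it contributes only the mean. A similar density occurs in the proof of [8, Theorem 7].

**Lemma 2** *Let $p,B>0$ and $0<t\le2/B$. There is an $f\in\mathcal F$, with bounded support in $[0,\infty)$ and $|\Delta|f=B$, such that*

$$
\mathbb E_f[\varphi(\omega)]=\nu+\frac B2\int_0^t\varphi_\nu(x)\,dx
$$

*for every locally integrable $\varphi$ with period $p$ and mean $\nu$.*

*Proof* Choose an integer $n$ with $np\ge2/B$, and set

$$
f:=\frac B2\,\mathbf 1_{[0,t]}+\frac{1-Bt/2}{np}\,\mathbf 1_{(t,\,t+np]} .
$$

This is a density. Its second step is no higher than its first, so $|\Delta|f=B$. The integral of $\varphi_\nu$ over the second step is zero. □

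**Theorem 2** *Let $\varphi$ have period $p$, be integrable over a period, and have mean $\nu$. For $B>0$ and $\beta\in\mathbb R$, put $\tau:=\min\{p,2/B\}$, $J_1:=(\beta,\beta+\tau)$ and $J_2:=(\beta+p-\tau,\beta+p)$. If $\varphi$ is non-increasing on $(\beta,\beta+p)$, then*

$$
M(\varphi,B)=\nu+\frac B2\int_{J_1}(\varphi_\nu(x))^+dx,
\qquad
N(\varphi,B)=\nu-\frac B2\int_{J_2}(\varphi_\nu(x))^-dx .
$$

*If $\varphi$ is non-decreasing on $(\beta,\beta+p)$, the same formulas hold with $J_1$ and $J_2$ interchanged. All these extrema are attained.*

*Proof* Translations and reflections preserve total variation, and $N(\varphi,B)=-M(-\varphi,B)$. It therefore suffices to compute $M$ in the non-increasing case with $\beta=0$. Subtracting a constant, we also assume $\nu=0$.

Choose $x_0\in(0,p)$ with $\varphi\ge0$ on $(0,x_0)$ and $\varphi\le0$ on $(x_0,p)$. Set

$$
(t,c):=\begin{cases}(x_0,\ 0),&x_0\le2/B,\\ \big(2/B,\ \varphi(2/B)\big),&x_0>2/B.\end{cases}
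$$

In both cases $c\ge0$ and $c(1-Bt/2)=0$. Moreover, $\varphi\ge c$ on $(0,t)$ and $\varphi\le c$ on $(t,p)$. Theorem 1 with $\lambda\equiv1$ gives

$$
M(\varphi,B)\le c+\frac B2\int_0^t(\varphi-c)=\frac B2\int_0^t\varphi=\frac B2\int_0^\tau\varphi^+ ,
$$

and the density of Lemma 2 attains this value. □

## 4 Convex approximation of integer recourse models

Let $W$ be a TU matrix of size $m\times n$, let $q\in\mathbb R^n$ be a row vector, and let $\omega$ be a continuous random vector in $\mathbb R^m$. Write $\omega_{(i)}$ for $\omega$ with its $i$th component deleted. The integer recourse function is

$$
Q(z):=\mathbb E\big[\min\{qy:Wy\ge\omega-z,\ y\in\mathbb Z^n_+\}\big],\qquad z\in\mathbb R^m .
$$

With $e_m$ the all-one vector, its *shifted LP-relaxation* is the convex function

$$
\tilde Q(z):=\mathbb E\big[v(\omega-z+\tfrac12e_m)\big],
\qquad
v(s):=\min\{qy:Wy\ge s,\ y\in\mathbb R^n_+\}.
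$$

We work under the assumptions of [8]:

- **(H1)** The second-stage integer program has a finite optimal value for every right-hand side.
- **(H2)** $\mathbb E|\omega_i|<\infty$ for $i=1,\dots,m$.
- **(H3)** The vector $\omega$ has a joint density whose conditional densities $f_i(\cdot|x_{(i)})$ all belong to $\mathcal F$.

Abbreviate $V_i:=|\Delta|f_i(\cdot|\omega_{(i)})$. As is implicit in [8], the conditional densities are understood to be chosen so that $V_i$ is measurable.

### 4.1 Dual representation

For TU $W$ and integer $b$, the polyhedron $\{y\ge0:Wy\ge b\}$ is the convex hull of its integer points [2]. The integer program with right-hand side $s$ therefore has value $v(\lceil s\rceil)$, and

$$
Q(z)=\mathbb E\big[v(\lceil\omega-z\rceil)\big].
$$

By (H1) and monotonicity, $v$ is finite everywhere. LP duality then shows that $\{\lambda\in\mathbb R^m_+:\lambda W\le q\}$ is non-empty and bounded, and that

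$$
v(s)=\max_{k=1,\dots,K}\lambda^ks,\tag{6}
$$

where $\lambda^1,\dots,\lambda^K$ are its vertices. By (H2), $Q$ and $\tilde Q$ are finite. Put $\lambda_i^*:=\max_k\lambda_i^k$.

The next lemma is the usual monotonicity of subgradients; compare [8, Lemma 11].

**Lemma 3** *Let $v$ be given by (6), and let $\lambda(s)$ be the maximizer $\lambda^k$ of smallest index. Then*

$$
\lambda(s')(s-s')\le v(s)-v(s')\le\lambda(s)(s-s'),\qquad s,s'\in\mathbb R^m,\tag{7}
$$

*and $\lambda_i(s)$ is Borel measurable in $s$ and non-decreasing in $s_i$.*

*Proof* We have $v(s)=\lambda(s)s$ and $v(s')\ge\lambda(s)s'$. This gives the second inequality, and exchanging $s$ and $s'$ gives the first. If $s-s'$ is a positive multiple of the $i$th unit vector, then (7) yields $\lambda_i(s')\le\lambda_i(s)$. Finally, the set on which a given index is selected is defined by finitely many linear inequalities. □

### 4.2 Error bound for the shifted LP-relaxation

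**Theorem 3** *Let $W$ be TU and assume (H1)–(H3). Then, with $h$ as in (4),*

$$
\sup_{z\in\mathbb R^m}|Q(z)-\tilde Q(z)|\le\frac12\sum_{i=1}^m\lambda_i^*\,\mathbb E\Big[h\big(|\Delta|f_i(\cdot|\omega_{(i)})\big)\Big].
$$

*Proof* Fix $z$, and put $s=\omega-z+\frac12e_m$ and $s'=\lceil\omega-z\rceil$, so that $s_i-s_i'=\sigma(\omega_i-z_i)$. Taking expectations in (7),

$$
\sum_{i=1}^m\mathbb E\big[\lambda_i(s')\sigma(\omega_i-z_i)\big]\le\tilde Q(z)-Q(z)\le\sum_{i=1}^m\mathbb E\big[\lambda_i(s)\sigma(\omega_i-z_i)\big].
$$

For fixed $\omega_{(i)}$, both $\lambda_i(s)$ and $\lambda_i(s')$ are non-decreasing functions of $\omega_i$ with values in $[0,\lambda_i^*]$. Conditioning on $\omega_{(i)}$ and applying (5), we find that the $i$th term of either sum is at most $\frac12\lambda_i^*\mathbb E[h(V_i)]$ in absolute value. □

### 4.3 Optimality among convex approximations

For simple integer recourse, that is, $W=I_m$ and $q\ge0$, we have $\lambda_i^*=q_i$. If the components of $\omega$ are independent and their densities have total variations $B_i$, the bound of Theorem 3 is $\frac12\sum_iq_ih(B_i)$. Lemma 2 shows that it cannot be improved. The case $m=q=1$ of the following result is [8, Theorem 7].

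**Theorem 4** *Let $W=I_m$, $q\ge0$ and $B_1,\dots,B_m>0$. There is a bounded random vector $\omega$ with independent components, whose densities satisfy $|\Delta|f_i=B_i$, such that every convex $\hat Q:\mathbb R^m\to\mathbb R$ satisfies*

$$
\sup_{z\in\mathbb R^m}|Q(z)-\hat Q(z)|\ge\frac12\sum_{i=1}^mq_ih(B_i).
$$

*Proof* Let $f_i$ be the density of Lemma 2 for $p=1$, $B_i$ and $t_i:=\min\{\frac12,2/B_i\}$, and put $t=(t_1,\dots,t_m)$. Since $\omega\ge0$ and $t_i<1$,

$$
Q(z)=\sum_iq_i\,\mathbb E\lceil\omega_i-z_i\rceil\qquad\text{for }z\le t.\tag{8}
$$

The function $\lceil x\rceil-\lceil x-t_i\rceil$ is the indicator of $(0,t_i]+\mathbb Z$ and has mean $t_i$. By Lemma 2, its expectation under $f_i$ is $t_i+\frac12B_it_i(1-t_i)=t_i+h(B_i)$. Hence

$$
Q(0)-Q(t)=qt+\sum_iq_ih(B_i).\tag{9}
$$

We may assume that $\varepsilon:=\sup|Q-\hat Q|$ is finite. For $r>0$, convexity and (8) give

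$$
\hat Q(0)-\hat Q(t)\le\frac{\hat Q(-rt)-\hat Q(0)}{r}\le qt+\frac{2\varepsilon+\sum_iq_i}{r}.
$$

Letting $r\to\infty$ yields $\hat Q(0)-\hat Q(t)\le qt$. Comparison with (9) shows that $2\varepsilon\ge\sum_iq_ih(B_i)$. □

### 4.4 Other periodic differences

The proof of (A)–(C) is now complete. For other approximations, [8, Proposition 3, Theorem 2] gives bounds in terms of $M$ and $N$, which also apply when no closed form is available. We recover these as well.

**Proposition 1** *For $\varphi$, $f$ and $\lambda$ as in Theorem 1,*

$$
\lambda^*N(\varphi_\nu,|\Delta|f)\le\mathbb E_f[\lambda(\omega)\varphi_\nu(\omega)]\le\lambda^*M(\varphi_\nu,|\Delta|f).
$$

*Proof* Again let $\lambda^*=1$. By (1) and (2), after a reflection if necessary, $|\Delta|(\lambda f)\le|\Delta|f$. Fix $\theta\in(0,1)$, and complete $\theta\lambda f$ to a density by spreading the missing mass uniformly over $\ell$ consecutive periods. This adds nothing to the integral against $\varphi_\nu$, and at most $2/(\ell p)$ to the variation. For large $\ell$ the resulting density has variation at most $|\Delta|f$, so

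$$
\theta\,\mathbb E_f[\lambda(\omega)\varphi_\nu(\omega)]\le M(\varphi_\nu,|\Delta|f).
$$

Let $\theta\uparrow1$. For the lower bound, replace $\varphi$ by $-\varphi$. □

**Corollary 2** *Assume (H3), and let $v$ be given by (6) for arbitrary $\lambda^1,\dots,\lambda^K\in\mathbb R_+^m$. For $j=1,2$, let $H^j(x)=(H_1^j(x_1),\dots,H_m^j(x_m))$ with each $H_i^j:\mathbb R\to\mathbb R$ non-decreasing. If each $\varphi_i:=H_i^1-H_i^2$ is periodic with mean zero, then*

$$
\sum_{i=1}^m\lambda_i^*\,\mathbb E[N(\varphi_i,V_i)]
\le\mathbb E\big[v(H^1(\omega))-v(H^2(\omega))\big]
\le\sum_{i=1}^m\lambda_i^*\,\mathbb E[M(\varphi_i,V_i)].
$$

*Proof* Each $\varphi_i$ is locally bounded and periodic, hence bounded, so the expectations exist. Apply (7) with $s=H^1(\omega)$ and $s'=H^2(\omega)$, for which $s_i-s_i'=\varphi_i(\omega_i)$. Condition on $\omega_{(i)}$ as in the proof of Theorem 3, and use Proposition 1 in place of (5). □

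## 5 Summary and conclusions

Once its infimum has been subtracted, the packed function $\sum_k(\lambda f)(x+kp)$ has height at most $\frac12\lambda^*|\Delta|f$ and mass at most $\lambda^*$ per period. These two facts give Theorem 1.

For periodically monotone functions, one choice of threshold and one explicit density then determine $M$ and $N$. They replace the flattening results [8, Lemmas 6, 7, 9 and 10] and the optimization in [8, Proposition 2].

For TU recourse models satisfying (H1)–(H3), the error bound needs only Theorem 1, the area of a triangle in Example 1, and the subgradient inequality. It uses neither the exact formulas nor the concavity of $M(\varphi,\cdot)$. The density that attains $M$ also proves optimality for simple integer recourse, with one construction for all values of $B$.

We have not revisited the further results of [8] on Lipschitz periodic functions, the Jensen approximation, and Lipschitz constants for pure integer recourse.
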